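# From Two Sequences to Logarithmically Many: The Stability–Plasticity Frontier of Optimizers for Online Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Continual Learning (OCL), a model must fit each incoming batch while retaining earlier ones. Optimizers such as SPIN pursue this goal by coupling a fast and a slow copy of the weights, but it has been unknown how much forgetting such copies can prevent. We answer this question for smooth convex losses that share a solution and arrive in arbitrary order. For optimizers with a fixed number $m$ of parameter sequences, the optimal trade-off between cumulative learning loss $P$ and lifetime forgetting $F$ over $T$ rounds is
$$P\cdot F^{2m}\asymp T\qquad(1\lesssim P\lesssim F).$$
The lower bound allows arbitrary adaptive coefficients, and a rule with constant coefficients attains it. To make both quantities bounded, $\Theta(\log T)$ sequences are necessary and sufficient. We also show that no tuning of SPIN improves on the worst-case rate of SGD. Changing its interpolation coefficient to $-1$ and deploying the gradient point gives an optimal two-sequence method.

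## 1 Introduction

An online continual learner sees each batch once. It needs plasticity to fit new data and stability to remain accurate on old data. For SGD these demands compete, because the learning rate controls both.

Wu, Wang and Lin [1] proposed to separate them inside the optimizer. Their method, SPIN, keeps a fast sequence and its moving average, and evaluates gradients between the two. It improves many OCL methods in experiments. Its theory consists of a local Hessian approximation and a static regret bound, neither of which evaluates the current model on past losses. This leaves the motivating question open: *How much forgetting can an optimizer prevent by keeping additional sequences, without giving up plasticity?*

We treat the number $m$ of sequences as a resource and compute the minimax trade-off as a function of it. Our contributions are as follows.

(1) We determine the frontier $PF^{2m}\asymp T$ for every fixed $m$ (Theorems 1 and 2). The main step is an adversary that works against every $m$-sequence optimizer, however it chooses its coefficients. Each additional sequence strictly improves the exponent.

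(2) We determine when the trade-off disappears. With $2\log_2T+5$ sequences one can ensure $P\le3$ and $F\le12$ (Theorem 3), and any constant bounds require $\Omega(\log T)$ sequences (Theorem 2).

(3) We prove that SPIN lies on the one-sequence frontier at best (Theorem 4). This includes exponential moving averages and constant-coefficient primal averaging. Extrapolating away from the slow sequence reaches the two-sequence frontier.

## 2 Related Work

**Theory of Forgetting.** Evron et al. [2] studied jointly realizable regression and showed that slowly rotating tasks can cause catastrophic forgetting. We adopt their convention of measuring forgetting by the loss on old tasks, and our stream against SPIN uses their rotation idea. Positive results in this line assume cyclic or random orders [2–4]. Cao et al. [5] bound a parameter-distance notion of forgetting for single-pass SGD. Memory lower bounds for continual learning [6, 7] count the bits needed to protect old tasks. We allow arbitrary orders and distinguish $m$ stored vectors from $m+1$.

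**Averaging and Multiple Timescales.** SPIN is related to Lookahead [8], Schedule-Free optimization [9] and Generalized Primal Averaging [10]. Fast and slow weights go back to Hinton and Plaut [11], and Benna and Fusi [12] use logarithmically many timescales to store random memories. Our recursion (5) is an instance of the multiscale learner of Jones et al. [13], who also observed that momentum is a fast weight with a negative learning rate. What is new here is its worst-case forgetting guarantee and its optimality.

**Limited-Memory Optimization.** Vernimmen et al. [14] characterize the number of vectors needed to implement a given fixed-coefficient method. Our class also permits adaptive coefficients. Marsden et al. [15] prove trade-offs between bits and queries for minimizing one function. Our checkpoint method combines Haugazeau's projection scheme [16], which has known variants with memory [17], with the pruning rule of smooth histograms [18].

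## 3 Preliminaries

**Online Continual Learning Setting.** In round $t=1,\dots,T$, with $T\ge2$, the learner deploys a point $w_t$ of a Euclidean space and then receives a loss $\mathcal L_t$. Losses are nonnegative, convex and $1$-smooth, so $\|\nabla\mathcal L_t\|^2\le2\mathcal L_t$. A stream is *realizable* if some $w^\star$ with $\|w_1-w^\star\|\le1$ has $\mathcal L_t(w^\star)=0$ for all $t$. Other smoothness constants and radii follow by scaling.

**Plasticity and Stability.** We define the *learning loss* and the *lifetime forgetting* by
$$P_T=\sum_{t=1}^T\mathcal L_t(w_t),\qquad F_T=\max\sum_i\mathcal L_{s_i}(w_{t_i}).\tag{1}$$
The maximum is over all families $1\le s_1<t_1\le s_2<t_2\le\dots\le T$. Thus $F_T$ adds up the losses on old tasks over non-overlapping episodes.

This quantity controls the forgetting curve at every lag $k$. Splitting the rounds into residue classes modulo $k$ gives
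$$G_T:=\max_{1\le k<T}\ \frac1k\sum_{t=1}^{T-k}\mathcal L_t(w_{t+k})\le F_T.\tag{2}$$
For a vector sequence $h$, let $V(h)=\max\sum_i\|h_{t_i}-h_{s_i}\|^2$ over the same families. Note that $\sqrt V$ is a seminorm. Smoothness gives $\mathcal L_s(w_t)\le2\mathcal L_s(w_s)+\|w_t-w_s\|^2$, so
$$F_T\le2P_T+V(w).\tag{3}$$
An optimizer *guarantees* $(p,f)$ if $P_T\le p$ and $F_T\le f$ on every realizable stream of length $T$.

**Multi-Sequence Optimizers.** An *$m$-sequence optimizer* is a deterministic algorithm that stores $m$ points, initially all equal to $w_1$. Let $A_t$ be their affine hull in round $t$. The algorithm deploys $w_t\in A_t$, computes $g_t=\nabla\mathcal L_t(x_t)$ at some $x_t\in A_t$, and chooses its next $m$ points in $A_t+\mathbb Rg_t$. All coefficients may depend arbitrarily on $T$ and on the losses received so far.

SGD with any scalar step-size rule has $m=1$. Momentum SGD, Lookahead with SGD, and Schedule-Free SGD have $m=2$. So does SPIN with SGD as its base optimizer and no weight decay:
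$$x_t=(1-\beta)\phi_t+\beta\theta_t,\qquad\phi_{t+1}=\phi_t-\gamma g_t,\qquad\theta_{t+1}=\theta_t+\alpha(\phi_{t+1}-\theta_t).\tag{4}$$
Here $\alpha,\beta\in[0,1]$, $\gamma>0$, and the deployed model is $w_t=\theta_t$.

## 4 Method

Section 4.1 defines two optimizers, Section 4.2 explains the role of the gradient point, and Section 4.3 states the main theorems. All proofs are in Appendix A.

### 4.1 The Optimizers

**Reflected SPIN.** Keep one fast sequence and $m-1$ moving averages, and reflect their mean through the fast sequence:
$$w_t=x_t=\phi_t+\frac1{m-1}\sum_{j=1}^{m-1}(\phi_t-\theta_t^j),\qquad\phi_{t+1}=\phi_t-\gamma g_t,\qquad\theta^j_{t+1}=\theta^j_t+\alpha_j(\phi_{t+1}-\theta^j_t).\tag{5}$$
We take $1/T\le\gamma\le1/4$ and $\alpha_j=\gamma(\gamma T)^{-j/m}$. Empty averages are zero, so $m=1$ is SGD. For $m=2$ the recursion is (4) with $\beta=-1$.

**The Checkpoint Method.** Keep a chronological list $S$ of past models, initially $(w_1)$, and write $r(w)=\|w-w_1\|^2$. If $\mathcal L_t(w_t)\le1/T$, change nothing. Otherwise, let $g_t=\nabla\mathcal L_t(w_t)$ and
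$$w_{t+1}=\arg\min\big\{r(w):\ \mathcal L_t(w_t)+\langle g_t,w-w_t\rangle\le0,\ \ \langle w-c,c-w_1\rangle\ge0\ \ \forall c\in S\big\}.\tag{6}$$
Append $w_{t+1}$ to $S$ and set $\operatorname{age}(c)=r(w_{t+1})-r(c)$. While three consecutive entries $c,c',c''$ satisfy $\operatorname{age}(c)\le2\operatorname{age}(c'')$, delete $c'$.

### 4.2 An Energy View

**Proposition 1 (Dissipation).** *For Reflected SPIN and any point $u$, let $d^j_t=\phi_t-\theta^j_t$ and $\mathcal E_t=\|\phi_t-u\|^2+\frac1{m-1}\sum_j\|d_t^j\|^2$. Then*
$$\mathcal E_{t+1}+\frac2{m-1}\sum_{j=1}^{m-1}\alpha_j\|d^j_{t+1}\|^2\le\mathcal E_t-2\gamma\langle g_t,x_t-u\rangle+2\gamma^2\|g_t\|^2.$$

The gap $d^j_t$ measures movement over roughly $1/\alpha_j$ rounds. On a realizable stream, such movement is therefore paid for from a finite budget. For (4), the corresponding energy is $\|\phi_t-u\|^2-\beta\|\phi_t-\theta_t\|^2$. Decay of the gap dissipates this energy only when $\beta<0$.

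### 4.3 Theoretical Analysis

**Theorem 1 (Upper Bound).** *For any stream and any point $u$, let $B=\|w_1-u\|^2+2\gamma\sum_t\mathcal L_t(u)$. Reflected SPIN satisfies*
$$P_T\le B/\gamma,\qquad F_T\le2B/\gamma+91m^2(\gamma T)^{1/(2m)}B.$$
*In particular, for $4\le p\le T$, the choice $\gamma=1/p$ guarantees $\big(p,\ 2p+91m^2(T/p)^{1/(2m)}\big)$.*

**Theorem 2 (Lower Bound).** *Suppose an $m$-sequence optimizer guarantees $(p,f)$ with $p\ge1$, even if only on least-squares streams.*

*(a) If the dimension is at least $2m+1$, then*
$$p+f\ge\frac1{2^{13}m^2}\Big(\frac Tp\Big)^{1/(2m)}.$$

*(b) If the dimension is at least $15pm$, then*
$$m\ge\frac{\ln T}{27p\,\ln\big(2^{21}p(p+f)\big)}.$$

Hence, for fixed $m$ and $4\le p\le c_mT^{1/(2m+1)}$, where $c_m>0$ is a small constant, the least achievable forgetting is $\Theta\big((T/p)^{1/(2m)}\big)$. The least achievable value of $p+f$ is $\Theta(T^{1/(2m+1)})$.

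The adversary drags the model along $m$ directions at geometrically separated scales. The optimizer can resist along a direction by retaining it among the differences of its stored points, but those differences span at most $m-1$ dimensions. The difficulty is that one stored vector can mix several scales. The proof detects such mixing and uses it to pay for replacing the finer direction.

**Theorem 3 (Bounded Loss and Forgetting).** *The checkpoint method is an $m$-sequence optimizer with $m\le2\log_2T+5$, and it guarantees $(3,12)$.*

By Theorem 2(b), this number of sequences is optimal up to a constant factor.

**Theorem 4 (SPIN Has the Rate of SGD).** *In dimension at least $2$, if SPIN (4) guarantees $(p,f)$ with $p\ge1$, then $p+f\ge\frac1{2000}\sqrt{T/p}$. This holds for all $\alpha,\beta\in[0,1]$ and $\gamma>0$, which may depend on $T$.*

**Table 1.** Worst-case rates under optimal tuning.

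| Optimizer | Sequences | $F_T$ when $P_T=O(1)$ | Best $P_T+F_T$ |
|---|---|---|---|
| SGD | $1$ | $\Theta(T^{1/2})$ | $\Theta(T^{1/3})$ |
| SPIN | $2$ | $\Theta(T^{1/2})$ | $\Theta(T^{1/3})$ |
| Reflected SPIN | $2$ | $\Theta(T^{1/4})$ | $\Theta(T^{1/5})$ |
| Reflected SPIN | fixed $m$ | $\Theta(T^{1/(2m)})$ | $\Theta(T^{1/(2m+1)})$ |
| Checkpoint method | $O(\log T)$ | $\le12$ | $\le15$ |

## 5 Further Analysis

**Q1: Does the exponent depend on taking a maximum over episodes?** No. For constant $p$, the same exponent governs the time-averaged forgetting curve. The upper bound follows from (2), and the lower bound is part (a) below.

**Proposition 2 (Forgetting Curves).** *(a) Suppose an $m$-sequence optimizer ensures $P_T\le p$ and $G_T\le f$ on all realizable streams, with $p\ge1$ and dimension at least $2m+1$. Then, for an absolute constant $c>0$,*
$$p(p+f)\log^2T\ge c\,m^{-2}(T/p)^{1/(2m)}.$$
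*(b) For each $k\le T/2$, there is a realizable stream in the plane on which every multi-sequence optimizer satisfies $\sum_{t\le T-k}\mathcal L_t(w_{t+k})\ge k/12-P_T$.*

**Q2: How long can an optimizer retain a task?** By (2) and Theorem 3, the checkpoint method has average loss $O(k/T)$ on the task seen $k$ rounds earlier, simultaneously for all $k\le T/2$. Proposition 2(b) shows that this order is optimal for $k\ge24p$ under a learning budget $p$, regardless of the number of sequences.

**Q3: Is the knowledge in the lower bound learned before it is lost?** Yes. The proof of Theorem 2 counts forgetting only on regression examples of task $s$ that both $w_s$ and $w_{s+1}$ fit exactly.

**Q4: Does reflection harm regret on non-realizable streams?** Only by a constant factor. If $\|g_t\|\le G$ and $\|w_1-u\|\le D$, summing Proposition 1 bounds the regret against $u$ by $D^2/(2\gamma)+\gamma G^2T$, independently of $m$.

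## 6 Conclusion and Limitations

On realizable convex streams, the number of parameter sequences determines the best possible stability–plasticity trade-off. With $m$ sequences the frontier is $PF^{2m}\asymp T$, and $\Theta(\log T)$ sequences remove the dependence on $T$.

**Limitations:** The lower bounds concern deterministic optimizers that combine vectors with scalar coefficients. They do not cover replay or coordinatewise preconditioning such as Adam. Theorems 1 and 2(a) differ by a polynomial factor in $m$, and we do not claim that Theorem 1 is tight on noisy streams. We report no experiments. Theorem 4 is a worst-case statement and is compatible with the empirical gains in [1].

## References

[1] Y. Wu, Z. Wang, S. Lin. From generic to dedicated: A novel optimizer for online continual learning. NeurIPS, 2026. arXiv:2610.27835.

[2] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

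[3] W. Swartworth, D. Needell, R. Ward, M. Kong, H. Jeong. Nearly optimal bounds for cyclic forgetting. NeurIPS, 2023.

[4] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

[5] R. Cao, Y. Cheng, L. Shen. Formalizing forgetting: Theory of forgetting for online continual learning. arXiv:2610.14787.

[6] X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.

[7] P. Xu. Information required to preserve past learning. arXiv:2612.50215.

[8] M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. NeurIPS, 2019.

[9] A. Defazio et al. The road less scheduled. NeurIPS, 2024.

[10] A. Defazio et al. Smoothing DiLoCo with primal averaging for faster training of LLMs. arXiv:2512.17131.

[11] G. Hinton, D. Plaut. Using fast weights to deblur old memories. Proc. Cognitive Science Society, 1987.

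[12] M. Benna, S. Fusi. Computational principles of synaptic memory consolidation. Nature Neuroscience, 2016.

[13] M. Jones et al. Learning in temporally structured environments. ICLR, 2023.

[14] P. Vernimmen, F. Glineur, B. Goujaud, A. Taylor. Limited-memory first-order methods: Identification, reconstruction, H-duality and application to optimized methods. arXiv:2611.21611.

[15] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[16] Y. Haugazeau. Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thesis, Université de Paris, 1968.

[17] E. Bednarczuk, A. Jezierska, K. Rutkowski. Proximal primal-dual best approximation algorithm with memory. arXiv:1610.08697.

[18] V. Braverman, R. Ostrovsky. Smooth histograms for sliding windows. FOCS, 2007.

[19] R. L. Jones, A. Seeger, J. Wright. Strong variational and jump inequalities in harmonic analysis. Trans. Amer. Math. Soc., 2008.

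## Appendix A: Proofs

### A.1 Proof of Proposition 1 (Dissipation)

We have $d^j_{t+1}=(1-\alpha_j)(d^j_t-\gamma g_t)$ and $(1+2\alpha_j)(1-\alpha_j)^2\le1$. Therefore
$$(1+2\alpha_j)\|d^j_{t+1}\|^2\le\|d^j_t\|^2-2\gamma\langle g_t,d^j_t\rangle+\gamma^2\|g_t\|^2.$$
Average over $j$ and add the expansion of $\|\phi_t-\gamma g_t-u\|^2$. By (5), the inner products combine into $\langle g_t,x_t-u\rangle$. ∎

### A.2 Proof of Theorem 1 (Upper Bound)

Write $\|h\|_2^2=\sum_{t\le T}\|h_t\|^2$ and $\|\Delta h\|_2^2=\sum_{t<T}\|h_{t+1}-h_t\|^2$.

**1. An Interpolation Inequality.** We use a discrete form of a standard variational estimate (compare [19]):
$$V(h)\le4\|h\|_2\|\Delta h\|_2.\tag{7}$$
To prove it, let $\psi(a)=\|a\|a$, so that
$$\psi(a)-\psi(b)=\tfrac{\|a\|+\|b\|}2(a-b)+\tfrac{\|a\|-\|b\|}2(a+b).$$
Taking the inner product with $a-b$ gives the first inequality below, and the triangle inequality gives the second:
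$$\tfrac12\|a-b\|^2\le\|\psi(a)-\psi(b)\|\le(\|a\|+\|b\|)\|a-b\|.$$
Thus $V(h)\le2\sum_{t<T}\|\psi(h_{t+1})-\psi(h_t)\|$, and Cauchy–Schwarz yields (7).

**2. The Energy Budget.** By convexity, $\|g_t\|^2\le2\mathcal L_t(x_t)$ and $\gamma\le1/4$, the right side of Proposition 1 is at most $\mathcal E_t-\gamma\mathcal L_t(x_t)+2\gamma\mathcal L_t(u)$. Summing gives
$$\gamma P_T\le B,\qquad\max_t\|\phi_t-u\|^2\le B,\qquad\sum_{j=1}^{m-1}\alpha_j\|d^j\|_2^2\le\frac{(m-1)B}2.\tag{8}$$

**3. Decomposition into Timescales.** Set $\theta^0=\phi$ and $\theta^m\equiv u$. Extend the definitions of $d^j$ and $\alpha_j$ accordingly, so $\alpha_0=\gamma$ and $\alpha_m=1/T$. Let $c_0=c_m=\sqrt B$, and let $c_j=\sqrt{\alpha_j}\|d^j\|_2$ for $0<j<m$. Then
$$\|d^j\|_2\le c_j/\sqrt{\alpha_j},\qquad\|\Delta\theta^j\|_2\le\sqrt{2\alpha_j}\,c_j\qquad(0\le j\le m).$$
For $j=0$ this follows from $\|\Delta\phi\|_2^2\le2\gamma^2P_T$, and for $j=m$ from (8). For the other indices, use $\theta^j_{t+1}-\theta^j_t=\frac{\alpha_j}{1-\alpha_j}d^j_{t+1}$ and $\alpha_j\le1/4$.

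Put $h^j=\theta^{j-1}-\theta^j=d^j-d^{j-1}$. Since $\alpha_{j-1}/\alpha_j=(\gamma T)^{1/m}\ge1$, inequality (7) gives
$$V(h^j)\le4\sqrt2\,(\gamma T)^{1/(2m)}(c_{j-1}+c_j)^2.$$

**4. Final Bound.** By (5), $w-u=\sum_{j=1}^m\kappa_jh^j$ with constants $\kappa_j\in[1,2]$. By (8) and Cauchy–Schwarz, $\sum_{j=1}^m(c_{j-1}+c_j)\le2m\sqrt B$. The triangle inequality for $\sqrt V$ now gives $V(w)\le64\sqrt2\,m^2(\gamma T)^{1/(2m)}B$. Apply (3). For a realizable stream, $u=w^\star$ gives $B\le1$. ∎

### A.3 Proof of Theorem 2 (Lower Bound)

Choose $w^\star$ at distance $1$ from $w_1$ and take it as the origin. We construct a stream by simulating the optimizer. Every prefix can be padded with zero losses, so the guarantee $(p,f)$ applies to every prefix.

Put $v=4(p+f)$. The construction has parameters $n\ge1$, $0<\rho\le1/16$ and $K\ge4$, and it requires dimension at least $m+n+1$. Let $\lambda_j=K^{-j}$ for $1\le j\le n$.

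**1. The Adversary.** The adversary maintains an affine subspace $A$, with direction space $U$ and minimum-norm point $y$. It also maintains orthonormal *probes* $e_1,\dots,e_n$, which are the columns of a matrix $E$. Writing $\Pi_U$ for orthogonal projection, define $\mu=E^\top y$ and $M=E^\top\Pi_UE$. For $z\in\mathbb R^n$, define
$$Q(z)=\min_{w\in A}\big\{\|w\|^2+2\langle Ez,w\rangle\big\}=\|y\|^2+2\langle z,\mu\rangle-z^\top Mz.\tag{9}$$
The *cost* of an operation is the decrease it causes in $Q(z)$.

In round $1$, set $A=\{w_1\}$ and $y_1=w_1$, present $\mathcal L_1=\frac12\operatorname{dist}(\cdot,\mathbb Ry_1)^2$, and install probes orthogonal to $y_1$. Then $g_1=0$, $\mu=0$, $M=0$ and $Q\equiv1$. Each later round $t$ consists of three operations.

*Drop.* Replace $A$ by the optimizer's hull $A_t\subseteq A$. This subtracts a positive semidefinite matrix $\Gamma_t$ from $M$. Its cost is at most zero, because $Q$ is a minimum over $A$.

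*Push.* Choose $a\in\mathbb R^n_{\ge0}$ with $\|a\|\le1/2$, and $\sigma\in[0,1/4]$. Choose a unit vector $\nu$ satisfying
$$\nu\perp U,\qquad E^\top\nu=a,\qquad\langle\nu,y\rangle=-\sigma,\tag{10}$$
and replace $A$ by $A+\mathbb R\nu$. The new minimum-norm point is $y_t=y+\sigma\nu$. Thus $\|y\|^2$ falls by $\sigma^2$, $\mu$ gains $\sigma a$, and $M$ gains $aa^\top$. The cost is
$$(\sigma-\langle z,a\rangle)^2.\tag{11}$$
Present the least-squares loss $\mathcal L_t=\frac12\operatorname{dist}(\cdot,\mathbb Ry_t)^2$, which is $1$-smooth and vanishes at the origin. Its gradient at any $w\in A$ is $w-y_t\in U$. Hence $A_{t+1}\subseteq A$, as the next drop requires, and
$$\mathcal L_t(w_t)=\tfrac12\|w_t-y_t\|^2\ge\sigma^2/2.\tag{12}$$

*Reset.* While some index $j$ satisfies
$$\text{(i) }|\mu_j|>2^{-j}/8,\qquad\text{or}\qquad\text{(ii) }|M_{ij}|>2^{i-j}\rho/4\ \text{ for some }i<j,$$
replace $e_j$ by a unit vector orthogonal to $\operatorname{span}A$ and to the other probes. This is possible because $\dim\operatorname{span}A\le m+1$. The reset zeroes $\mu_j$ and the $j$-th row and column of $M$, and changes no other entry. Each index is therefore reset at most once per round. The cost is
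$$2z_j\mu_j-z_j^2M_{jj}-2z_j\sum_{i\ne j}z_iM_{ij}.\tag{13}$$
At the end of every round,
$$\|\mu\|^2\le\frac1{192},\qquad\sum_{i\ne j}|M_{ij}|\le\frac\rho2\quad\text{for all }j.\tag{14}$$

**2. Feasibility.** We claim that the next push is possible whenever a round ends with
$$\max_jM_{jj}\le2\rho\qquad\text{and}\qquad Q(z)\ge\tfrac12\ \text{ for some }\|z\|\le1.\tag{15}$$
By (9) and (14), $\|y\|^2\ge\frac12-\frac2{\sqrt{192}}>\frac14$. With $W=\operatorname{span}A=U\oplus\mathbb Ry$, we obtain
$$\|\Pi_WE\|^2=\Big\|M+\frac{\mu\mu^\top}{\|y\|^2}\Big\|\le\frac{5\rho}2+\frac1{48}<\frac14.$$
A drop can only shrink $W$ and increase $\|y\|$, so $\|\Pi_WE\|\le1/2$ and $\|y\|\ge1/2$ persist.

After the drop, consider an orthonormal basis of $U$, the vector $y/\|y\|$, and the probes. These are at most $m+n$ vectors, and their Gram matrix is at least $I/2$. So (10) has a solution in their span with squared norm at most $2(\|a\|^2+4\sigma^2)\le1$. Adding a component orthogonal to that span makes it a unit vector.

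**3. Drift Is Forgetting.** Consider a probe $e_j$ installed in round $s$ and removed in round $t>s$. Since $e_j\perp y_s$, we have $\mathcal L_s(w_t)\ge\frac12\langle e_j,w_t\rangle^2$. At its removal, (12) gives
$$\mu_j^2=\langle e_j,y_t\rangle^2\le4\mathcal L_s(w_t)+4\mathcal L_t(w_t).$$
For a fixed $j$, the successive lifetimes form an admissible family in (1). Hence, on every prefix,
$$\sum_{\text{resets of }j}\mu_j^2\le v.\tag{16}$$
We also record that a reset of type (i) satisfies
$$2\lambda_j|\mu_j|\le16(2/K)^j\mu_j^2\le32\mu_j^2/K.\tag{17}$$

**4. Proof of (a).** Take $n=m$, $\rho=1/(16m)$, $K=128m^2v$ and $z=\lambda$. After each drop, choose
$$a_j=\sqrt{\rho-M_{jj}},\qquad\sigma=\langle\lambda,a\rangle.$$
Each push restores every diagonal entry to $\rho$, and the other operations cannot increase the diagonal. Thus $a$ is well defined, and $\|a\|$ and $\sigma$ are at most $1/4$. By (11), pushes cost nothing.

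Since $a_j^2\ge(\Gamma_t)_{jj}$ and $\Gamma_t\succeq0$, we have $a_ia_j\ge|(\Gamma_t)_{ij}|$. By induction, $M$ is entrywise nonnegative after every push and every reset.

A reset of type (i) therefore costs at most $32\mu_j^2/K$, by (13) and (17). For type (ii), the triggering index $i$ satisfies $\lambda_iM_{ij}\ge\lambda_jK\rho/8$. The cost is then at most
$$2\lambda_j\mu_j-\frac{K\rho}4\lambda_j^2\le\frac{4\mu_j^2}{K\rho}=\frac{64m\,\mu_j^2}K.$$
By (16), the total cost on any prefix is at most $64m^2v/K=1/2$. So (15) holds inductively, and the construction runs for all $T$ rounds.

We next show that $\|a\|^2\ge\rho/2$ in every round $t\ge2$. If a probe $e_j$ was installed in round $t-1$, then $a_j^2=\rho$. Otherwise, round $t-1$ ended with all diagonal entries equal to $\rho$, so $M\succeq\frac\rho2I$ by (14). After the drop, $\operatorname{rank}M\le\dim A_t\le m-1$. Evaluating $\Gamma_t$ on a unit vector in the kernel of the new $M$ gives $\|a\|^2=\operatorname{tr}\Gamma_t\ge\rho/2$.

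Since $a\ge0$, we have $\sigma\ge\lambda_m\|a\|$. Summing (12) gives
$$p\ge\frac{(T-1)K^{-2m}}{64m}\ge T(16K)^{-2m}.\tag{18}$$
Substituting $16K=2^{13}m^2(p+f)$ proves (a).

**5. Proof of (b).** Take
$$n=\lceil12pm\rceil,\qquad\rho=\tfrac1{16},\qquad K=2^{19}pv,\qquad\sigma=\lambda_n/4,\qquad N=\lfloor3p/\sigma^2\rfloor.$$
Suppose $T>N$. We show that $N$ pushes are possible.

Call $j$ *paused* in a round if $M_{jj}>\rho$ at the end of the previous round. Set $a_j=0$ for paused indices and $a_j=\sigma/\lambda_j$ for the others. Then $\|a\|\le1/2$ and $a_j^2\le\rho$, so $M_{jj}\le2\rho$ always. By (14), the principal submatrix on the paused indices is positive definite. Since $\operatorname{rank}M\le m$, at most $m$ indices are paused in each round.

Consider the end of a round after at most $N$ pushes. Some index $j$ has been paused at most $mN/n$ times. Let $z$ have $j$-th coordinate $\lambda_j$ and all other coordinates zero. For this $z$:

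- pushes have cost at most $\sigma^2mN/n\le1/4$ in total, by (11);
- resets of other indices have cost nothing;
- resets of $j$ of type (i) have cost at most $32v/K\le1/8$, by (16) and (17).

Let $J$ be the number of remaining resets of $j$. Each diagonal entry of $M$ starts at zero, stays nonnegative, and increases only through pushes. Hence, for every $i$,
$$\sum_t(\Gamma_t)_{ii}\le\sum_{\text{pushes}}a_i^2\le3p/\lambda_i^2.$$
By Cauchy–Schwarz, the absolute changes of $M_{ij}$ due to pushes and drops sum to at most $6p/(\lambda_i\lambda_j)$. A reset triggered by $(i,j)$ lowers $|M_{ij}|$ by more than $2^{i-j}/64$, and no reset raises it. Therefore
$$J\lambda_j^2\le384p\sum_{i<j}(2/K)^{j-i}\le1536p/K.$$
By (13), (16) and Cauchy–Schwarz, these resets cost at most $2\sqrt{J\lambda_j^2v}<1/8$.

The total cost is at most $1/2$, so (15) holds and the construction continues. After $N$ pushes, (12) gives $P_T\ge N\sigma^2/2>p$, a contradiction. Thus
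$$T\le N\le48pK^{2n}\le K^{27pm}.$$
Since $K=2^{21}p(p+f)$, this proves (b). ∎

### A.4 Proof of Theorem 3 (Bounded Loss and Forgetting)

**1. Invariants.** Write $r_t=r(w_t)$. By convexity, $w^\star$ satisfies the first constraint in (6). If it satisfies all the constraints, the optimality condition for projection gives $\langle w^\star-w_{t+1},w_{t+1}-w_1\rangle\ge0$. By induction, $w^\star$ is always feasible, so $r_t\le1$. The checkpoint constraints also give
$$\|w_t-c\|^2\le r_t-r(c)\quad\text{for every }c\text{ stored in round }t.\tag{19}$$

**2. Learning Loss.** The current model is always stored. In an updating round, the constraints in (6) therefore imply
$$r_{t+1}-r_t\ge\|w_{t+1}-w_t\|^2\ge\frac{\mathcal L_t(w_t)^2}{\|g_t\|^2}\ge\frac{\mathcal L_t(w_t)}2>\frac1{2T}.$$
Updating rounds contribute at most $2$ to $P_T$, and the other rounds contribute at most $1$.

**3. Number of Sequences.** All entries except the newest have age in $(1/(2T),1]$. After pruning, the age more than doubles every two entries. Hence $|S|\le2\log_2T+5$. The point $w_1$ is never deleted, and the KKT conditions place $w_{t+1}$ in $w_1+\operatorname{span}(\{c-w_1:c\in S\}\cup\{g_t\})=A_t+\mathbb Rg_t$.

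**4. Forgetting.** We claim that $\|w_t-w_s\|^2\le6(r_t-r_s)$ for $s<t$. If $w_s$ is still stored in round $t$, this follows from (19).

Otherwise, $w_s$ lies chronologically between two consecutive stored entries $c$ and $c''$. They became neighbors through a deletion, at which time $r(c'')-r(c)\le\operatorname{age}(c'')$. Ages only increase, so
$$r_s-r(c)\le r(c'')-r(c)\le r_t-r(c'')\le r_t-r_s.$$
The entry $c$ is stored in both rounds $s$ and $t$. Two applications of (19) give $\|w_t-w_s\|\le(1+\sqrt2)\sqrt{r_t-r_s}$, which proves the claim. Thus $V(w)\le6$, and (3) gives $F_T\le12$. ∎

### A.5 Proof of Theorem 4 (SPIN Has the Rate of SGD)

If $p^3>10^{-6}T$, the claim is immediate, so assume otherwise. Work in a plane identified with $\mathbb C$, with $w^\star=0$ and $w_1=1$.

**1. Plasticity Constrains the Hyperparameters.** On the constant stream $\mathcal L_t(w)=\frac12|w|^2$, some $\tau\le9p$ has $|\theta_\tau|<1/2$, since otherwise $P_T>p$.

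Both $x_t$ and $\theta_t$ are convex combinations of $\phi_1,\dots,\phi_t$. By induction, $\max_{s\le t}|\phi_s-1|\le(1+\gamma)^{t-1}-1$. It follows that $e^{9p\gamma}\ge3/2$, so $\gamma\ge1/(23p)$.

Also, some $t<\tau$ has $|\theta_{t+1}-\theta_t|\ge1/(18p)$, so $\alpha>0$. Replace the losses in rounds $t+1,\dots,T-1$ by zero. The increments of $\theta$ then shrink by a factor $1-\alpha$ per round. The guarantee forces $|\theta_t|,|\theta_T|\le\sqrt{2p}$, and so
$$2\sqrt{2p}\ge\frac1{18p}\sum_{k=0}^{T-t-1}(1-\alpha)^k\ge\frac{\min\{T/2,\,1/\alpha\}}{36p}.$$
Hence $\alpha\ge1/(102p^{3/2})$. With $\omega=(46pT)^{-1/2}$, we obtain
$$1/T\le\omega\le\alpha/60,\qquad2\omega^2\le\gamma/T.$$

**2. A Rotating Trajectory.** Let $\zeta=(1-1/T)e^{i\omega}$, so that $\operatorname{Re}(1-\zeta)\ge1/T$ and $|1-\zeta|^2\le2\omega^2$. Feed (4) the vectors $g_t=(1-\zeta)\zeta^{t-1}/\gamma$. Then $\phi_t=\zeta^{t-1}$, and
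$$d_t:=\phi_t-\theta_t=-\gamma g_t\sum_{k=1}^{t-1}q^k,\qquad q=\frac{1-\alpha}\zeta,\qquad|q|\le1-\frac\alpha2.$$
In particular, $|d_t|\le|\phi_t|/20$.

The mean of $k$ under the weights $|q|^k$, $1\le k<t$, is at most $2/\alpha$. Therefore
$$\operatorname{Re}\sum_kq^k\ge\sum_k|q|^k(1-k\omega)\ge0,$$
which gives $\langle g_t,d_t\rangle\le0$. Since $x_t=\phi_t-\beta d_t$ and $\beta\ge0$,
$$\langle g_t,x_t\rangle\ge\langle g_t,\phi_t\rangle\ge\frac{|\phi_t|^2}{\gamma T}\ge|g_t|^2.$$

**3. Realizing the Gradients.** Put $b_t=x_t-g_t$, viewed in $\mathbb R^2$. The last inequality is equivalent to $\langle b_t,x_t\rangle\ge|b_t|^2$. Define $H_t=I-b_tb_t^\top/\langle b_t,x_t\rangle$, or $H_t=I$ if $b_t=0$. Then $0\preceq H_t\preceq I$ and $H_tx_t=g_t$.

The realizable stream $\mathcal L_t(w)=\frac12w^\top H_tw$ thus produces the trajectory above. Each $H_t$ has an eigenvalue equal to $1$, so $\mathcal L_t\ge\frac12\operatorname{dist}(\cdot,\ell_t)^2$ for some line $\ell_t$ through the origin.

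**4. Final Bound.** Throughout, $|\phi_t|\ge1/e$. Within $k=\lceil4/\omega\rceil$ rounds after any round $s$, some $\phi_t$ makes an angle of at least $\pi/3$ with $\ell_s$. At that time $\operatorname{dist}(\theta_t,\ell_s)\ge1/4$. Since $\omega T>100$,
$$F_T\ge\frac1{32}\Big\lfloor\frac{T-1}k\Big\rfloor\ge\frac{\omega T}{192}\ge\frac1{2000}\sqrt{T/p}.\qquad∎$$

### A.6 Proof of Proposition 2 (Forgetting Curves)

**(a)** The derivation of (18) uses the forgetting guarantee only through (16). It therefore suffices to establish (16) with $v=256p(p+f)L^2$, where $L=\lceil\log_2T\rceil$.

On any constructed prefix, $\|y_t\|^2\ge\frac14-\sigma^2\ge\frac1{16}$. Also $\|y_t\|^2\le\|w_t\|^2\le2p$, because the loss in round $t$ could have been $\frac12\|w\|^2$.

Let $\delta(s,t)$ be the sine of the angle between $\mathbb Ry_s$ and $\mathbb Ry_t$. It obeys the triangle inequality, since it is proportional to the Frobenius distance between the two projections. By (12),
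$$\|y_t\|\,\delta(s,t)=\operatorname{dist}(y_t,\mathbb Ry_s)\le\sqrt{2\mathcal L_s(w_t)}+\sqrt{2\mathcal L_t(w_t)}.$$
Hence $k^{-1}\sum_t\delta(t,t+k)^2\le64(p+f)$ for every $k$.

We now use Rademacher–Menshov chaining. Shift the dyadic grid by a uniform element of $\{0,\dots,2^L-1\}$. Each probe lifetime splits into at most $2L$ dyadic intervals with lengths in $\{1,2,\dots,2^{L-1}\}$. A given interval of dyadic length $k$ belongs to the grid with probability $1/k$. For the lifetimes $[s_i,t_i]$ of one index $j$, Cauchy–Schwarz and averaging give
$$\sum_i\delta(s_i,t_i)^2\le2L\sum_{l=0}^{L-1}2^{-l}\sum_t\delta(t,t+2^l)^2\le128(p+f)L^2.$$
At each removal, $\mu_j^2\le\operatorname{dist}(y_{t_i},\mathbb Ry_{s_i})^2\le2p\,\delta(s_i,t_i)^2$. This proves (16).

**(b)** Let $w^\star=0$ and $w_1=(1,0)$. In coordinates $(a,b)$, present $\frac12b^2$ for $k$ rounds and $\frac14(a+b)^2$ afterwards. The first $k$ gradients vanish, and all later gradients are parallel to $(1,1)$. Every deployed model therefore has the form $(1-\xi,-\xi)$. For $t\le k$,
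$$\mathcal L_t(w_{t+k})+\mathcal L_{t+k}(w_{t+k})\ge\min_\xi\Big\{\tfrac12\xi^2+\tfrac14(1-2\xi)^2\Big\}=\tfrac1{12}.$$
Summing over $t\le k$ completes the proof. ∎
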